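\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\A}{\mathbb A}
\newcommand{\Fb}{\overline{\F}}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}

\begin{document}

\title[Entropy approximation of algebraic matroids]{A short proof of the
entropy approximation of algebraic matroids over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{05B35 (Primary); 94A15, 14G15, 11G25 (Secondary)}
\keywords{Algebraic matroids; entropic polymatroids; rational points;
linear projections}

\begin{abstract}
Consider a matroid with rank function $r$, represented by rational
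functions over a finite field, whose associated variety $V$ has degree
$\delta$. Over an extension $\F$ with $q$ elements, a uniformly random
point of $V(\F)$ defines a normalized entropy function $h_\F$. We give a
short proof of Matera's explicit bound for $|h_\F-r|$, in the stronger form
$|h_\F-r|\le(\ln\delta+5\delta^2q^{-1/2})/\ln q$. This holds for
$q>25\delta^{14/3}$, the whole range in which Matera's bound is defined.

Like the earlier proofs, ours uses a Lang--Weil estimate. Their analysis of
circuits is replaced by a single polynomial relation, between a base of the
matroid and a linear form that is injective on rational points.
\end{abstract}
\maketitle

\section{Introduction}

Transcendence degree and Shannon entropy are both submodular measures of
independence. The first gives the rank functions of algebraic matroids (see
\cite{Oxley11,RoSiTh20}). Mat\'u\v{s} \cite{Matus24} proved that these are
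limits of normalized entropy functions, that is, algebraic matroids are
\emph{almost entropic}. Given a matroid ${\sf M}=(\E,r)$ with associated
variety $V$, he takes a uniformly random point $S$ of $V$ over a field $\F$
with $q$ elements, and approximates $r(\K)$ by
$h_\F(\K):=H(S_\K)/\ln q$. This construction has since been used in secret
sharing \cite{BeFaMo25} and extended to definable sets \cite{Boege25}.

Matera \cite[Theorem 4.7]{Matera25} made the convergence explicit. With
$n:=|\E|$, $m:=r(\E)$ and $\delta:=\deg V$, his estimate for
$q>(5\delta^{7/3}+1)^2$ is
\begin{equation}\label{eq:Matera}
|h_\F(\K)-r(\K)|\le\frac{n\delta^2}{q^{1/2}}+\frac{n\ln\delta}{\ln q}
-\frac{\ln(1-5\delta^{7/3}q^{-1/2})}{\ln q}.
\end{equation}
The version in \cite[Theorem 1.1]{Matera25} has $nm$ in place of $n$ in the
first term, and its hypothesis is printed without the square. In both
versions the right-hand side is defined exactly when $q>25\delta^{14/3}$.
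Our aim is a short proof covering this whole range. It also removes the
dependence on $n$ and $m$.

\begin{theorem}\label{th:main}
Let ${\sf M}=(\E,r)$ be an algebraic matroid represented by rational
functions over a finite field $\G$, and let $\delta$ be the degree of the
associated variety $V$. Let $\F$ be a finite extension of $\G$ with
$q:=|\F|>25\delta^{14/3}$. Then $V(\F)$ is nonempty and, for every
$\K\subset\E$,
\[
|h_\F(\K)-r(\K)|\le\frac{\ln\delta+5\delta^2q^{-1/2}}{\ln q}.
\]
\end{theorem}

Since $5\delta^2q^{-1/2}\le5\delta^{7/3}q^{-1/2}\le
-\ln(1-5\delta^{7/3}q^{-1/2})$, the theorem gives \eqref{eq:Matera} with the
first term deleted and with $1$ in place of $n$ in the second. In
particular it implies both versions of Matera's theorem.

The proof in \cite{Matera25}, which follows \cite{Matus24}, works one
circuit at a time. It bounds the degree of each circuit polynomial,
estimates a conditional entropy for each circuit, and adds the errors along
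a chain of fundamental circuits. We need none of these steps. The upper
bound for $h_\F(\K)$ comes from counting the values that $S_\K$ can take.
The lower bound comes from the following statement, applied to one base.

\begin{proposition}\label{prop:fibers}
Let ${\sf M}$ and $V$ be as in Theorem \ref{th:main}, let $\F$ be any finite
extension of $\G$, with $q$ elements, and let $\B$ be a base. For
$x\in V(\F)$, let $\nu(x)$ be the number of points of $V(\F)$ that agree
with $x$ in the coordinates indexed by $\B$. Then
\begin{enumerate}
\item[(i)] $\nu(x)\le\delta$ for all but at most $\delta^2q^{m-1}$ points $x$;
\item[(ii)] $\nu(x)\le q^{\delta-1}$ for every $x$.
\end{enumerate}
\end{proposition}

The idea behind (i) is that a linear form whose coefficients are linearly
independent over $\F$ encodes a whole point of $\F^n$ in one element of
$\Fb$. One annihilating polynomial therefore controls all the coordinates
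at once.

Several ingredients come from earlier work. The use of the Lang--Weil
bound, the separate treatment of the points where an annihilating
polynomial degenerates, and the passage from bases to subsets are due to
Mat\'u\v{s}. Matera \cite[\S4.2]{Matera25} bounds the degenerate points of
each circuit by $\delta^2q^{m-1}$, and the finite fibers over a base by
$\delta$. Separating points by a linear form is a classical device of
elimination theory, going back to Kronecker. In related work, Guo, Volk,
Jalan and Zuckerman \cite[Lemma 7.10 and Proposition 7.11]{GVJZ23} estimate
the min-entropy of polynomial images of varieties, up to statistical
distance, with a loss logarithmic in the degree. They use an effective
fiber dimension theorem and a decomposition of the distribution, neither of
which is needed here.

Section \ref{sec:prelim} fixes notation and states the results we quote.
The only deep one is the Lang--Weil estimate of Cafure and Matera for
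hypersurfaces, and no result of \cite{Matera25} or \cite{Matus24} is used.
Section \ref{sec:geometry} bounds $|V(\F)|$ from below and proves
Proposition \ref{prop:fibers}. Section \ref{sec:main} deduces the theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Entropy}
A random variable $S$ with finitely many values has entropy
$H(S):=-\sum_s\mathbb P(S=s)\ln\mathbb P(S=s)$, and $H(S\mid T)$ is the
average over $T$ of the entropy of the conditional distribution of $S$. We
use three standard facts \cite[Chapter 2]{CoTh06}.
\begin{itemize}
\item If $S$ takes at most $k$ values, then $H(S)\le\ln k$, with equality
when $S$ is uniform on $k$ values.
\item If $T$ is a function of $S$, then $H(S)=H(T)+H(S\mid T)$.
\item If $S$ is a function of $(T,U)$, then $H(S)\le H(T)+H(U)$.
\end{itemize}

\subsection{Algebraic matroids}
Let $\G\subset\F$ be finite fields, $q:=|\F|$, and $\E:=\{1,\dots,n\}$. A
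\emph{variety} is a Zariski closed subset of $\A^n:=\Fb{}^n$, and
\emph{irreducible} always means irreducible over $\Fb$. For $\K\subset\E$
we write $\pi_\K(x)=x_\K:=(x_i)_{i\in\K}$.

As in \cite{Matera25}, the matroid ${\sf M}=(\E,r)$ is given by elements
$f_1,\dots,f_n$ of a purely transcendental extension $\G(T_1,\dots,T_s)$,
and $r(\K)$ is the transcendence degree of $\G(f_i:i\in\K)$ over $\G$. The
\emph{associated variety} $V\subset\A^n$ is the zero set of the polynomial
relations among the $f_i$. Equivalently, it is the closure of the image of
the rational map $(f_1,\dots,f_n)$ on $\A^s$. Thus $V$ is irreducible and
defined over $\G$. The function field of $\overline{\pi_\K(V)}$ is
$\Fb(f_i:i\in\K)$, so
\begin{equation}\label{eq:rank}
\dim\overline{\pi_\K(V)}=r(\K).
\end{equation}
In particular $\dim V=m:=r(\E)$. A \emph{base} is a set $\B$ with
$|\B|=r(\B)=m$. For a base, $\pi_\B(V)$ is dense in $\A^m$.

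\subsection{Algebraic geometry}
We refer to \cite{Shafarevich94} for basic notions. The degree of a variety
is the sum of the degrees of its irreducible components. We need three
classical properties of the degree.
\begin{enumerate}
\item[(D1)] $\deg(W\cap W')\le\deg W\cdot\deg W'$ (the B\'ezout inequality
\cite[Theorem 1]{Heintz83}).
\item[(D2)] If $W$ is irreducible and $\lambda$ is a linear map with
coefficients in $\Fb$, then $\overline{\lambda(W)}$ is irreducible of degree
at most $\deg W$ \cite[Lemma 2]{Heintz83}.
\item[(D3)] An irreducible variety $W$ lies in an affine subspace of
dimension at most $\dim W+\deg W-1$ \cite[Proposition 0]{EiHa87}.
\end{enumerate}

\subsection{Rational points}
For any variety $W\subset\A^n$, whether or not it is defined over $\F$, put
$W(\F):=W\cap\F^n$. We have the well-known bound
\begin{equation}\label{eq:count}
|W(\F)|\le\deg W\cdot q^{\dim W}.
\end{equation}
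Indeed, we may assume that $W$ is irreducible and not a point, so that some
coordinate $X_i$ is nonconstant on $W$. The $q$ slices $W\cap\{X_i=t\}$,
$t\in\F$, have smaller dimension and, by (D1), degree at most $\deg W$. The
bound follows by induction on the dimension.

Now let $W$ be irreducible of dimension $m$ and degree at most $\delta$, and
let $g$ be a polynomial over $\Fb$ of degree at most $\delta$ that does not
vanish identically on $W$. Then (D1) and \eqref{eq:count} give
\begin{equation}\label{eq:zeros}
|\{x\in W(\F):g(x)=0\}|\le\delta^2q^{m-1}.
\end{equation}

Finally, we quote \cite[Theorem 5.2]{CaMa06}, which holds for every $q$. If
$m\ge1$ and $Z\subset\A^{m+1}$ is an (absolutely) irreducible hypersurface
of degree $e$ defined over $\F$, then
\begin{equation}\label{eq:LW}
\bigl||Z(\F)|-q^m\bigr|\le(e-1)(e-2)q^{m-1/2}+5e^{13/3}q^{m-1}.
\end{equation}

\section{On the rational points of the associated variety}
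\label{sec:geometry}

If $m=0$ or $m=n$, then $V$ is a rational point or all of $\A^n$, and
Theorem \ref{th:main} and Proposition \ref{prop:fibers} are trivial. From
now on we assume $0<m<n$.

\subsection{The number of points}
The case $\K=\E$ of the theorem is itself an estimate for $|V(\F)|$, so a
lower bound for this number is indispensable. In \cite{Matera25} it is
taken from \cite[Theorem 7.1]{CaMa06}, which extends \eqref{eq:LW} to any
codimension provided that $q>2(m+1)\delta^2$. Under that condition the next
lemma is immediate. For large $m$, however, the condition does not follow
from the hypothesis of \eqref{eq:Matera}. To cover this case too, we reduce
to a hypersurface as in \cite{CaMa06}, using the classical projection from
a point, which only requires $q>\delta$.

\begin{lemma}\label{lem:points}
If $q>25\delta^{14/3}$, then $|V(\F)|\ge(1-2\delta^2q^{-1/2})\,q^m$.
\end{lemma}

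\begin{proof}
Suppose that $n\ge m+2$, and fix a smooth point $a\in V$, not necessarily
rational. The affine cone over the projective closure of $V$ has dimension
$m+1$ and degree $\delta$. Let $C\subset\A^n$ be the closure of its image
under $(x_0,x)\mapsto x-x_0a$. This is a cone containing $V-a$, and
$|C(\F)|\le\delta q^{m+1}<q^n$ by (D2) and \eqref{eq:count}. So there are
$v\in\F^n$ and a homogeneous polynomial $g$ vanishing on $C$ with $g(v)=1$.
Choose $\F$-linear coordinates in which $v=(0,\dots,0,1)$, and let $\pi$
forget the last coordinate.

The polynomial $g(X-a)$ vanishes on $V$ and is monic in $X_n$, so $\pi|_V$
is finite. Since $g(tv)=t^{\deg g}$, the line $a+\Fb v$ meets $V$ only at
$a$. It is not tangent there, because $g$ vanishes on the tangent cone of
$V$ at $a$, which is the tangent space. Hence the fiber of $\pi|_V$ through
$a$ is one reduced point, and $V\to\pi(V)$ is birational by Nakayama's
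lemma. The image is again an irreducible variety defined over $\F$, of
dimension $m$ and degree at most $\delta$.

After $n-m-1\ge0$ such steps we have an $\F$-linear, finite, birational map
from $V$ onto a hypersurface $Z=\{Q=0\}\subset\A^{m+1}$ defined over $\F$,
with $Q$ irreducible of degree at most $\delta$. This map is an isomorphism
over the smooth locus of $Z$, since that locus is normal. Each smooth point
of $Z(\F)$ thus has a unique preimage, which is fixed by Frobenius and so
lies in $V(\F)$. As $Q$ is irreducible over $\Fb$, one of its partial
derivatives is nonzero, and hence does not vanish identically on $Z$. By
\eqref{eq:zeros}, at most $\delta^2q^{m-1}$ points of $Z(\F)$ are singular.
Now \eqref{eq:LW} gives
\[
q^{-m}|V(\F)|\ge1-(\delta-1)(\delta-2)q^{-1/2}
-(5\delta^{13/3}+\delta^2)q^{-1}.
\]
The lemma follows, since $(\delta-1)(\delta-2)\le\delta^2-1$ and the
hypothesis $q^{1/2}>5\delta^{7/3}$ gives
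$(5\delta^{13/3}+\delta^2)q^{-1/2}\le\delta^2+1$.
\end{proof}

\subsection{The fibers over a base}
The following argument takes the place of the analysis of circuits.

\begin{proof}[Proof of Proposition \ref{prop:fibers}]
(i) Choose $u_1,\dots,u_n\in\Fb$ linearly independent over $\F$. The linear
form $\ell(x):=u_1x_1+\dots+u_nx_n$ is then injective on $\F^n$. Since
$\pi_\B(V)$ is dense in $\A^m$, the closure of the image of $V$ under
$x\mapsto(x_\B,\ell(x))$ is a hypersurface of $\A^{m+1}$. By (D2) it is
defined by a nonzero polynomial $P(Y,T)\in\Fb[Y_1,\dots,Y_m,T]$ of degree
at most $\delta$. Thus
\[
P(x_\B,\ell(x))=0\qquad\text{for all }x\in V.
\]
Let $c(Y)$ be a nonzero coefficient of $P$ as a polynomial in $T$. By
density, $c(x_\B)$ does not vanish identically on $V$, so by
\eqref{eq:zeros} it vanishes for at most $\delta^2q^{m-1}$ points
$x\in V(\F)$. For any other $x\in V(\F)$ the polynomial $P(x_\B,T)$ is
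nonzero, and $\ell$ maps the points counted by $\nu(x)$ injectively to its
roots. Hence $\nu(x)\le\delta$.

(ii) By (D3), $V$ lies in an affine subspace $L$ of dimension at most
$m+\delta-1$. The affine map $\pi_\B:L\to\A^m$ has dense image, so it is
onto, and its fibers are affine subspaces of dimension at most $\delta-1$.
By \eqref{eq:count}, each contains at most $q^{\delta-1}$ points of $\F^n$.
\end{proof}

\section{Entropic approximation of the rank function}\label{sec:main}

We now prove Theorem \ref{th:main}.

\subsection{The entropy function}
Assume $q>25\delta^{14/3}$, and put $N:=|V(\F)|$ and
$\varepsilon:=\delta^2q^{-1/2}<1/5$. Lemma \ref{lem:points} and the
inequality $\ln(1-t)\ge-t/(1-t)$, with $t=2\varepsilon$, give
\begin{equation}\label{eq:N}
N\ge\tfrac35q^m>0,\qquad\ln N\ge m\ln q-\tfrac{10}{3}\varepsilon.
\end{equation}
Let $S$ be uniform on $V(\F)$, and fix $\K\subset\E$. Since
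$h_\F(\K)=H(S_\K)/\ln q$, we must show that
$|H(S_\K)-r(\K)\ln q|\le\ln\delta+5\varepsilon$.

\subsection{The upper bound}
The values of $S_\K$ are rational points of $\overline{\pi_\K(V)}$. By
\eqref{eq:rank}, (D2) and \eqref{eq:count}, there are at most
$\delta q^{r(\K)}$ of them. Therefore
\[
H(S_\K)\le r(\K)\ln q+\ln\delta.
\]

\subsection{The lower bound}
Extend a maximal independent subset of $\K$ to a base $\B$. Then $S_\B$ is
a function of $S_\K$ and of $m-r(\K)$ further coordinates, so
\begin{equation}\label{eq:chain}
\ln N=H(S_\B)+H(S\mid S_\B)\le H(S_\K)+(m-r(\K))\ln q+H(S\mid S_\B).
\end{equation}
Given $S_\B$, the point $S$ is uniform on its fiber. Proposition
\ref{prop:fibers} and \eqref{eq:N} therefore yield
\[
H(S\mid S_\B)=\frac1N\sum_{x\in V(\F)}\ln\nu(x)
\le\ln\delta+\frac{\delta^2q^{m-1}}{N}\,\delta\ln q
\le\ln\delta+\tfrac53\varepsilon.
\]
The last step uses $\delta\ln q\le q^{1/2}$, which holds because
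$\delta\le\frac12q^{1/4}$ and $\ln q\le2q^{1/4}$. Inserting this estimate
and \eqref{eq:N} into \eqref{eq:chain}, we obtain
\[
H(S_\K)\ge r(\K)\ln q-\ln\delta-5\varepsilon.
\]
Theorem \ref{th:main} is proved.\qed

\begin{example}[The term $\ln\delta$ is sharp]
Take $(f_1,f_2)=(T_1,T_1^\delta)$ and $q\equiv1\pmod\delta$. Then $V$ is the
curve $X_2=X_1^\delta$, of degree $\delta$. The coordinate $S_2$ equals $0$
with probability $1/q$, and equals each nonzero $\delta$th power with
probability $\delta/q$. Hence
\[
r(\{2\})-h_\F(\{2\})=\Bigl(1-\frac1q\Bigr)\frac{\ln\delta}{\ln q}.
\]
Letting $q$ grow shows that the coefficient of $\ln\delta$ in Theorem
\ref{th:main} cannot be lowered.
\end{example}

\section{Conclusions}

Once $|V(\F)|$ is bounded from below, the entropy approximation follows
from two linear images of $V$: its projection to the coordinates in $\K$,
and its image under a base together with one separating linear form. For
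$q>25\delta^{14/3}$ the error is less than $(1+\ln\delta)/\ln q$, whatever
the size and rank of the matroid. The parametrization of $V$ by rational
functions played no part after \eqref{eq:rank}. The same bound therefore
holds, in the same range of $q$, for every absolutely irreducible variety
$V\subset\A^n$ of degree $\delta$ defined over $\F$, with $r$ defined by
\eqref{eq:rank}.

\end{document}
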